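# Program Size Analysis of Geometric Semantic Crossover: When Growth Is Unavoidable

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard geometric semantic crossover copies both parents into the offspring, so programs grow exponentially. We ask whether any operator or simplifier can prevent growth. Consider programs with $\ell$-bit outputs, whose distance is the number of the $\tau$ training inputs on which they differ. Suppose that a geometric crossover can produce a new output vector from any two parents at distance at least two. We prove that some descendant of the constant programs then needs $\tau(\ell-3\log\tau)$ bits. For $\ell\gg\log\tau$, this is almost the whole table of outputs. The bound is a worst case over lines of descent, and it holds for every language, simplifier and running time.

For single-output Boolean functions, we find the exact optimum among crossovers that treat both parents fairly. We also bound the rate of growth. A crossover that succeeds with constant probability above $1/2$ on every unknown training set produces exponential growth from some populations of incomplete minterms. In contrast, we give a polynomial-time, exactly geometric crossover that uses the training inputs and whose trees grow only linearly with the number of generations.

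## 1. INTRODUCTION

Geometric Semantic Genetic Programming (GSGP) [12] uses operators whose effect on the outputs of a program is known in advance. Its crossover returns a program whose output vector lies between those of the parents. As a result the fitness landscape is a cone. Moraglio, Mambrini and Manzoni [13] used this to analyse the runtime of mutation-based GSGP on all Boolean functions, and Corus and Oliveto [3] later analysed the generalisation of block mutations.

The cone comes at a price, since the offspring contain their parents. The analysis in [13] relies on simplification to keep programs small. It also recalls the earlier belief that the complexity of the genotype-phenotype mapping rules out direct semantic operators. GSGP refuted that belief for programs of unrestricted size. It left open whether a cone landscape can be had with *small* programs.

Growth has since been regarded as the main drawback of GSGP [11]. Proposed remedies store the ancestry as a graph [19], merge repeated terms in regression models [11], make crossover only approximately geometric [15], or use mutation alone [18]. Rigorous bounds on bloat exist for particular syntactic operators [5]. We know of no earlier lower bound that applies to all geometric semantic crossovers.

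We prove such bounds. Our main result, Theorem 1, concerns classifiers and multi-output Boolean functions, with each wrong output counted as one error. If the outputs have many more than $\log\tau$ bits, every crossover that can always find a point strictly between two non-adjacent parents has descendants almost as large as the table of their outputs. Constant programs suffice as the initial population. The same bound holds for any program space that contains the constants and in which point mutation has no local optima for any target in the space.

If the crossover need only work for parents more than $D$ apart, the unavoidable size has order $\sqrt{\tau/D}$. This is tight up to logarithmic factors for outputs of a suitable logarithmic length and $D$ at least a suitable multiple of $\log\tau$ (Theorems 1 and 2). For a single output bit and a fair crossover, the optimum is exactly $\lceil\tau/D\rceil$ bits (Theorem 3).

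The speed of growth depends on what the operator knows. In the black-box setting of [13], a reliable crossover forces exponential growth (Theorem 4). When the training inputs are known, linear growth is achievable. It is also necessary for balanced crossovers, if the outputs are long or the crossover is fair (Theorems 5 and 6).

The closest mathematical work concerns completing a set of vectors to a better-connected one. In graph terms, Theorem 1(a) estimates the isometric hull [9] of the constant words in a Hamming graph. For binary vectors, intersection-closed classes have small completions to extremal classes [17], while general classes may need an exponential increase in VC dimension [2]. The latter bound comes from the dual VC dimension, which is at most logarithmic in the number of inputs. Our bound is linear in that number. It concerns large alphabets and uses a different argument.

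Section 2 sets up the framework. Section 3 analyses the size that programs eventually reach, and Section 4 the rate at which they grow. Section 5 summarises the results and their limits.

## 2. GEOMETRIC SEMANTIC CROSSOVER

### 2.1 Programs and Operators

A program computes a function from $X=\{0,1\}^n$ to $\Sigma=\{0,1\}^\ell$. Programs are written in an arbitrary prefix-free binary language, and the *size* of a program is its length. Trees, circuits and graphs with shared ancestors can all be encoded in this way. Logarithms are to base 2. By Kraft's inequality, any $N$ distinct programs include one of size at least $\log N$.

Let $Y\subseteq X$ be a set of $\tau\ge2$ training inputs, possibly all of $X$. The *output vector* of a program is its restriction to $Y$. The distance $d(g,h)$ is the number of $y\in Y$ with $g(y)\ne h(y)$. A vector $w$ is *between* $u$ and $v$ if $w(y)\in\{u(y),v(y)\}$ for all $y\in Y$.

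**DEFINITION 1.** A *crossover* assigns to each ordered pair of parents $g,h$ a probability distribution over programs. The programs with positive probability are the *offspring*. The crossover

- is *geometric* if every offspring is between its parents on $Y$, and *exact* if this holds on all of $X$;
- has *resolution* $D\ge1$ if, whenever $d(g,h)>D$, some offspring differs on $Y$ from both parents;
- is *fair* if, at each $y\in Y$ where the parents differ, the offspring takes each parent's value with probability $1/2$;
- is *$\alpha$-balanced*, for $0<\alpha\le1/3$, if, whenever $d(g,h)\ge2$, every offspring is at distance at least $\alpha\,d(g,h)$ from both parents.

Any simplification is counted as part of the crossover. Some requirement such as resolution is needed, because copying a parent is geometric.

The initial programs are called *founders* and have generation 0. An offspring of parents of generation at most $T$ has generation at most $T+1$. The *descendants* are the programs of all generations, and a crossover need only be defined on them. Unless stated otherwise, it may know $Y$ and take unlimited time.

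### 2.2 Geodesic Sets

**DEFINITION 2.** A set $H\subseteq\Sigma^Y$ is *$D$-geodesic* if, for all $u,v\in H$ with $d(u,v)>D$, some $w\in H\setminus\{u,v\}$ is between $u$ and $v$.

The output vectors of the descendants under a geometric crossover of resolution $D$ form a $D$-geodesic set. Conversely, every $D$-geodesic set supports such a crossover, with its members encoded in $\lceil\log|H|\rceil$ bits. The size problem is therefore a counting problem.

**LEMMA 1.** *Any two members $u,v$ of a $D$-geodesic set $H$ are joined by a path in $H$ with the following properties. Each entry where $u$ and $v$ differ switches once, from $u(y)$ to $v(y)$. No other entry changes. At most $D$ entries switch in each step.*

PROOF. We use induction on $d(u,v)$. If $d(u,v)\le D$, one step suffices. Otherwise take $w\in H\setminus\{u,v\}$ between them, and concatenate the paths from $u$ to $w$ and from $w$ to $v$. These two paths switch disjoint sets of entries. □

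In particular, $H$ is 1-geodesic exactly when, for every target in $H$, every other member can be improved within $H$ by changing a single output. This is the cone property for point mutation.

## 3. ANALYSIS OF PROGRAM SIZE

### 3.1 Arbitrary Crossovers

**THEOREM 1.** *Let $H\subseteq\Sigma^Y$ be $D$-geodesic and contain all $2^\ell$ constant vectors.*

*(a) If $D=1$, then $\log|H|\ge\tau(\ell-3\log\tau)$.*

*(b) For every $D$, $\log|H|\ge\sqrt{\tau/(D+1)}\,(\ell-4\log\tau)$.*

*Hence, under any geometric crossover of resolution $D$, some descendant of the constant programs has at least this size.*

For example, take $Y=X$ and $\ell=6n$. The founders can be written in $6n$ bits each. Under any geometric crossover of resolution 1, one of their descendants needs $3n2^n$ bits, which is half of the complete truth table.

A crossover may choose its offspring so as to undo any complexity built up earlier. The proof removes this freedom by crossing parents that have no output value in common. Two inputs that receive different values in both such parents receive different values in every offspring.

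**EXAMPLE 1.** Let $u=(a,b,a)$ and $v=(c,e,c)$, with four distinct values. A path from $u$ to $v$ with single switches must change the first and third entries at different times. Between those times it visits a vector such as $(c,b,a)$ or $(a,e,c)$. Whatever order the crossover prefers, that vector has three distinct values.

To repeat this step, we need a supply of parents with disjoint values. Call a set $\mathcal P\subseteq\Sigma^Y$ *$L$-available* if, for every $\Lambda\subseteq\Sigma$ with $|\Lambda|\ge L$, some member of $\mathcal P$ has all its values in $\Lambda$.

**LEMMA 2.** *Let $\mathcal P$ be $L$-available, where $L$ is a positive integer.*

*(i) If $|\Lambda|\ge L+(K-1)\tau$, then $\mathcal P$ has $K$ members whose sets of values are pairwise disjoint subsets of $\Lambda$.*

*(ii) If $L\le2^\ell$ and every member of $\mathcal P$ takes at least $k$ values, then $\log|\mathcal P|\ge k(\ell-\log L)$.*

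PROOF. For (i), choose the members one at a time. After each choice, delete its at most $\tau$ values from $\Lambda$.

For (ii), choose $\Lambda$ uniformly among the subsets of $\Sigma$ of size $L$. A fixed member has all its values in $\Lambda$ with probability at most $(L/2^\ell)^k$. Some member always does, so $|\mathcal P|(L/2^\ell)^k\ge1$. □

PROOF OF THEOREM 1. In each part we may assume that the claimed bound is positive.

*(a)* Write $Y=\{y_1,\dots,y_\tau\}$. Let $\mathcal P_j$ consist of the members of $H$ that take distinct values at $y_1,\dots,y_j$. The constants show that $\mathcal P_1$ is 1-available. We claim that if $\mathcal P_j$ is $L$-available and $j<\tau$, then $\mathcal P_{j+1}$ is $(L+j\tau)$-available.

Let $|\Lambda|\ge L+j\tau$. By Lemma 2(i), there are $j+1$ members of $\mathcal P_j$ with disjoint sets of values in $\Lambda$. If one of them lies in $\mathcal P_{j+1}$, we are done. Otherwise each of them repeats at $y_{j+1}$ its value at exactly one $y_i$ with $i\le j$. By the pigeonhole principle, two of them, $u$ and $v$, have the same $i$.

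The vectors $u$ and $v$ differ everywhere. The path of Lemma 1 therefore contains a vector $w$ in which exactly one of $y_i,y_{j+1}$ has switched. Its values lie in $\Lambda$.

Consider two of the inputs $y_1,\dots,y_{j+1}$. If $w$ inherits their values from different parents, the values differ by disjointness. If it inherits them from the same parent, the two inputs are not the pair $y_i,y_{j+1}$, so the values differ in that parent. Thus $w\in\mathcal P_{j+1}$, which proves the claim.

It follows that every $\mathcal P_j$ is $\tau^3$-available, since $1+\tau j(j-1)/2\le\tau^3$. Lemma 2(ii), applied to $\mathcal P_\tau$, gives the bound.

*(b)* Now two prescribed inputs may always switch together, so we shrink level sets instead. Let $C_u(y)=\{y'\in Y:u(y')=u(y)\}$. For $b:Y\to\{1,\dots,\tau\}$, define
$$\mathcal Q_b=\{u\in H:\ |C_u(y)|\le b(y)\text{ for all }y\in Y\}.$$
For $b\equiv\tau$, this set is 1-available.

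Suppose that $u$ and $v$ have disjoint values and that $w$ is between them. Then $C_w(y)\subseteq C_u(y)$ if $w(y)=u(y)$, and $C_w(y)\subseteq C_v(y)$ otherwise. So if $u,v\in\mathcal Q_b$, every member of $H$ between them lies in $\mathcal Q_b$.

Suppose that $\mathcal Q_b$ is $L$-available, and that $m=b(z)$ satisfies $m^2>(D+1)\tau$ for some $z\in Y$. Let $b'$ be obtained from $b$ by lowering $b(z)$ by one. We claim that $\mathcal Q_{b'}$ is $(L+\tau(\tau-1))$-available.

Given $\Lambda$ of at least that size, take $\tau$ members of $\mathcal Q_b$ with disjoint sets of values in $\Lambda$. If one has a level set at $z$ of size below $m$, we are done. Otherwise all $\tau$ level sets at $z$ have size $m$.

Let $r(y)$ be the number of these level sets that contain $y$. Then $\sum_y r(y)=\tau m$, and the Cauchy–Schwarz inequality gives $\sum_y r(y)(r(y)-1)\ge\tau m(m-1)$. Hence two of the members, $u$ and $v$, satisfy
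$$|C_u(z)\cap C_v(z)|\ \ge\ \frac{m(m-1)}{\tau-1}\ \ge\ \frac{m^2}{\tau}-1\ >\ D.$$

On the path from $u$ to $v$, let $z$ switch in the step from $w$ to $w'$. At most $D$ entries switch in this step, so some $y\in C_u(z)\cap C_v(z)$ switches in another step.

- If $y$ switches earlier, then $C_w(z)\subseteq C_u(z)\setminus\{y\}$, so $w\in\mathcal Q_{b'}$.
- If $y$ switches later, then $C_{w'}(z)\subseteq C_v(z)\setminus\{y\}$, so $w'\in\mathcal Q_{b'}$.

Both vectors have their values in $\Lambda$, which proves the claim.

After at most $\tau(\tau-1)$ applications, $b(y)\le\sqrt{(D+1)\tau}$ for all $y$. The resulting set is $\tau^4$-available, and each of its members takes at least $\sqrt{\tau/(D+1)}$ values. Lemma 2(ii) completes the proof. □

By Lemma 1, the restriction of a 1-geodesic set to fewer inputs is again 1-geodesic. Part (a) thus holds with any smaller number of inputs in place of $\tau$. For a classifier with $q=2^\ell$ classes, this gives a bound of $\Omega(\min\{\tau,q^{1/3}\})$ bits.

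### 3.2 Riffle Crossover

A simple way to obtain resolution $D$ imitates the fixed blocks of [13]. We partition $Y$ into $\lceil\tau/D\rceil$ blocks of size at most $D$, and let the offspring inherit each block from a random parent. Descendants of constants then need $\lceil\tau/D\rceil\ell$ bits. The square root in Theorem 1(b) is nevertheless the right order, as the next operator shows.

Fix an integer $R$ and a map $\pi_c:Y\to\{1,\dots,R\}$ for each $c\in\Sigma$. We treat these maps as primitives of the language. The *rule* $(c,i)$ matches $y$ if $\pi_c(y)=i$, and it outputs $c$. A *list* is a sequence of rules that together match every input of $Y$. It returns the output of the first matching rule.

**DEFINITION 3. Riffle crossover:** Given two lists, interleave them while keeping the order within each. Then delete every rule that is the first match for no input of $Y$.

This operator is geometric, since the first match in an interleaving is the first match in one of the two parents.

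**THEOREM 2.** *Let $\lambda=\ell+\lceil\log\tau\rceil$ and $3\lambda\le D\le\tau$. For suitable maps $\pi_c$, the output vectors of lists form a $D$-geodesic set $H$ that contains the constants, and*
$$\log|H|=O\big(\lambda^2\sqrt{\tau/D}\big).$$

PROOF. Let $R=\lceil\sqrt{6\tau/D}\rceil$ and $K=2R\lambda$. Since $R\le\tau$, there are at most $2^\lambda$ rules. Choose all values $\pi_c(y)$ independently and uniformly. We show that, with positive probability, both of the following hold:

1. Any two rules with different outputs match fewer than $D$ common inputs.
2. Any $K$ distinct rules leave fewer than $K$ inputs unmatched.

For (1), the number of common inputs is binomial with mean $\tau/R^2\le D/6$. It reaches $D$ with probability at most $(e/6)^D\le2^{-3\lambda}$. A union bound over pairs of rules gives a failure probability of at most $2^{-\lambda}\le1/4$.

For (2), fix $K$ distinct rules, of which $k_c$ have output $c$. An input escapes them all with probability $\prod_c(1-k_c/R)\le e^{-2\lambda}$, independently of the other inputs. There are at most $2^{2\lambda K}$ choices of $K$ rules and $K$ inputs. The failure probability is therefore at most $(2/e)^{2\lambda K}<1/2$.

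Fix maps that satisfy (1) and (2). The list $(c,1),\dots,(c,R)$ computes the constant $c$. After the deletion step, the rules of a list are distinct, and each is the first match for some input. By (2), fewer than $2K$ rules remain. Padding by repetition gives $\log|H|\le2K\lambda=4R\lambda^2$.

Finally, let the lists $A$ and $B$ have output vectors $u$ and $v$ with $d(u,v)>D$. Pass from the concatenation $AB$ to $BA$ by repeatedly swapping a rule of $A$ with an adjacent rule of $B$. All intermediate lists are interleavings, and by (1) each swap changes fewer than $D$ outputs. The first output vector other than $u$ is thus between $u$ and $v$ and differs from both. □

### 3.3 Single-Output Boolean Functions

For $\ell=1$, Theorem 1 gives nothing. Indeed, the $\tau+1$ step functions on an ordered set $Y$ form a 1-geodesic set containing both constants. However, a fair crossover cannot stay within such a small set. Every crossover that applies a mask to its parents in random order is fair.

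**THEOREM 3.** *Let $\ell=1$, and let the founders be the two constants. Under any fair geometric crossover of resolution $D$, the set $H$ of output vectors of the descendants satisfies $\log|H|\ge\lceil\tau/D\rceil$. The fixed-block crossover of Section 3.2 attains equality.*

PROOF. Consider the convex hull of $H$ in $\mathbb R^Y$. Its vertices are the members of $H$. Suppose that $u$ and $v$ span an edge. By fairness, the mean offspring of parents with these output vectors is $(u+v)/2$. An edge is a face, so all the offspring lie on it and hence equal $u$ or $v$. The resolution then implies $d(u,v)\le D$.

Next, adapting an argument of Naddef [14], we show that any two vertices $u\ne v$ of a 0/1 polytope with $N$ vertices are joined by a path of at most $\log N$ edges. Choose $y$ with $u(y)\ne v(y)$. By symmetry, assume that the face $F=\{w:w(y)=v(y)\}$ has at most $N/2$ vertices. The vertex $u$ is not optimal for the linear function that is maximised on $F$. It therefore has an improving edge, and this edge must end in $F$. Induction within $F$ gives the path.

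The two constants are at distance $\tau$, so any path between them has at least $\lceil\tau/D\rceil$ edges. This proves the lower bound. The fixed-block crossover is fair, has resolution $D$, and generates exactly $2^{\lceil\tau/D\rceil}$ vectors. □

Without fairness, a bound linear in $\tau$ fails for every set of founders that is not very large.

**PROPOSITION 1.** *Every set of $N\ge2$ vectors in $\{0,1\}^Y$ is contained in a 1-geodesic set $H$ with*
$$\log|H|=O\big(\log N+\tau^{2/3}(\log N\log\tau)^{1/3}\big).$$

PROOF. We combine sign patterns of a convex set [10] with Maurey's sampling argument [16]. Let $P$ be the convex hull of the given vectors, and choose $\theta$ uniformly in $(0,1)^Y$. Let $H$ consist of the vectors $y\mapsto[a(y)>\theta(y)]$, where $a\in P$ differs from $\theta$ in every coordinate. This set contains the given vectors.

Almost surely, the hyperplanes $a(y)=\theta(y)$ that meet $P$ are distinct within its affine hull. After a small perturbation of its endpoints, a segment in $P$ crosses them one at a time, and each at most once. Hence $H$ is 1-geodesic.

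For an integer $m\ge1$, put $\gamma=\sqrt{\ln(2\tau)/m}$. By Hoeffding's inequality, each $a\in P$ is within $\gamma$, in every coordinate, of an average $\bar a$ of $m$ of the given vectors. There are at most $N^m$ such averages. Each determines the corresponding members of $H$ except at the inputs where $|\bar a(y)-\theta(y)|\le\gamma$. Therefore $\mathbb E|H|\le N^m(1+2\gamma)^\tau$, and some $\theta$ gives $\log|H|\le m\log N+3\gamma\tau$. Now take $m=\lceil(\tau^2\ln(2\tau)/\log^2N)^{1/3}\rceil$. □

## 4. ANALYSIS OF THE GROWTH RATE

### 4.1 Unknown Training Inputs

In the black-box setting, a single distribution of offspring must serve for every training set.

**DEFINITION 4.** An exact crossover is *$(D,p)$-reliable* if the following holds for every pair of parents and every set $Y$ of $D+1$ inputs on which they differ. With probability at least $p$, the offspring differs on $Y$ from both parents.

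By Chebyshev's inequality, the standard crossover with a fresh mask of pairwise independent uniform bits is $(D,1-1/(D+1))$-reliable. A fixed partition with a block of more than $D$ inputs gives no reliability when the parents differ on that block.

Let $\ell=1$ and $n=3m$, and write an input as three blocks of $m$ bits. For $T\le m$, take $2^T$ distinct strings $i\in\{0,1\}^m$ and independent uniform strings $a_i\in\{0,1\}^m$. The founder $f_i$ is the incomplete minterm that is true when the first block equals $i$ and the second equals $a_i$. We cross these founders along a complete binary tree of depth $T$, without selection.

**THEOREM 4.** *Let the crossover be $(D,p)$-reliable. Let $0<\eta<p$, and suppose that $2^m(\eta/(D+1))^T\ge D+1$. Then the program at the root of the tree has expected size at least*
$$m\,\big(2(p-\eta)\big)^T.$$

PROOF. Put $\beta=\eta/(D+1)$ and fix a founder $f_i$. Consider the programs on the path from $f_i$ to the root. Let $A_t$ be the set of inputs with first block $i$ on which the program at level $t$ is true. Then $|A_0|=2^m$. By exactness, the other parent at each level is false on all inputs with first block $i$. Hence $A_{t+1}\subseteq A_t$.

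Condition on everything before the crossover at level $t+1$, and suppose that $|A_t|\ge D+1$. Choose $Y$ uniformly among the $(D+1)$-subsets of $A_t$. The offspring differs from the other parent on $Y$ only if $Y$ meets $A_{t+1}$. Given the offspring, this has probability at most $(D+1)|A_{t+1}|/|A_t|$. Reliability gives
$$p\le\Pr\big(|A_{t+1}|\ge\beta|A_t|\big)+(D+1)\beta.$$
So each level keeps at least a fraction $\beta$ of the set with probability at least $p-\eta$. Since $2^m\beta^T\ge D+1$, the argument applies at every level as long as the earlier levels succeeded. Thus $\Pr(A_T\ne\emptyset)\ge(p-\eta)^T$.

For a program $o$, let $J(o)$ be the number of first blocks on which $o$ is true somewhere. The root satisfies $\mathbb E J\ge(2(p-\eta))^T$. If the root equals $o$, then $o$ determines $J(o)$ of the strings $a_i$. This event therefore has probability at most $2^{-mJ(o)}$. The entropy of the root is thus at least $m\,\mathbb EJ$, and entropy is a lower bound on expected length in a prefix-free language. □

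For constants $D$ and $p>1/2$, we can choose $\eta$ so that the base exceeds 1. Growth is then exponential for $\Theta(n)$ generations and reaches size $2^{\Omega(n)}$. As $p\to1$, the base can be taken arbitrarily close to 2, the growth factor of the standard operator.

### 4.2 Known Training Inputs

Order $X$ as the integers $0,\dots,2^n-1$. A *splice* divides $X$ into intervals and runs one founder on each. We write $j(g)$ for its number of boundaries, which we place at half-integers. Counting such boundaries goes back to Fisher's theory of junctions [7].

We use the necklace theorem of Goldberg and West [8] (see also [1]). Suppose that a string of beads has three types and an even number of beads of each type. Then it can be cut in at most three places so that the pieces form two groups, each with half of the beads of every type.

**DEFINITION 5. Necklace crossover:** Given splices $g$ and $h$, do the following.

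- Put a bead of type 1 at each boundary of $g$, a bead of type 2 at each boundary of $h$, and a bead of type 3 at each $y\in Y$ with $g(y)\ne h(y)$. Order the beads by position, breaking ties arbitrarily.
- Remove one bead of each type that has an odd count, and bisect the rest with at most three cuts. Place each cut at a half-integer weakly between its two neighbouring beads.
- Let the offspring follow $g$ on one group of intervals and $h$ on the other. A fair coin decides which group goes to which parent.

**THEOREM 5.** *Given $Y$, necklace crossover runs in polynomial time and is exact, fair and $1/3$-balanced. For any founders, population size and selection, a program of generation $T$ is a splice with at most $4T+1$ intervals. If the founders are trees with at most $s$ nodes, it is a tree with $O((T+1)(s+n))$ nodes, using Boolean gates and if-then-else.*

PROOF. The cuts can be found by trying all triples of positions. Exactness and fairness follow from the last step of the definition. If $d=d(g,h)$, the offspring is at distances $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$ from its parents. Both are at least $d/3$ when $d\ge2$.

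A boundary of the offspring is either a new cut, or a boundary of a parent that lies strictly inside an interval assigned to that parent. Each group contains at most half of the boundaries of each parent, rounded up. Therefore, for either outcome of the coin,
$$j(o)\le\lceil j(g)/2\rceil+\lceil j(h)/2\rceil+3\le\max\{j(g),j(h)\}+4.$$
Induction gives $j(o)\le4T$. A splice is a chain of tests $x<t$, and each test has a formula with $O(n)$ nodes. □

A mutation that overwrites one interval with a founder or a constant adds at most two boundaries. The theorem therefore still holds if such mutations are allowed and each counts as a generation. They include the forcing point mutation of [13].

The linear dependence on $T$ cannot be removed.

**THEOREM 6.** *Consider an $\alpha$-balanced geometric crossover whose founders are the constants. Let $k$ be an integer with $1\le k\le\min\{\tau,\alpha T/\ln\tau\}$.*

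*(a) Some program of generation at most $T$ has size at least $k(\ell-3\log\tau)$.*

*(b) If $\ell=1$ and the crossover is fair, some program of size at least $k\log(\tau/k)$ can be obtained with at most $T$ crossovers in total, keeping only three programs between crossovers.*

PROOF. Suppose that a distance starts at no more than $\tau$ and that each crossover multiplies it by at most $1-\alpha$. Suppose also that we cross only while it is at least 2. Then the number of crossovers is at most $1+\ln(\tau/2)/\alpha\le(\ln\tau)/\alpha$.

*(a)* In the proof of Theorem 1(a), we can find $w$ by bisection. Start with programs for $u$ and $v$, and cross the current pair. If the offspring takes $y_i$ and $y_{j+1}$ from different parents, stop. Otherwise it replaces the parent from which it took both.

The pair stays between $u$ and $v$ and continues to differ at these two inputs. Each replacement multiplies its distance by at most $1-\alpha$. So the step from $\mathcal P_j$ to $\mathcal P_{j+1}$ costs at most $(\ln\tau)/\alpha$ generations. The members of $\mathcal P_k$ reached by generation $T$ thus form a $\tau^3$-available set. Lemma 2(ii) gives the bound whenever it is positive.

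*(b)* Let $g$ compute the indicator of a set $Z\subset Y$, and let $y\in Y\setminus Z$. Start with $h$ equal to the constant 1. While $d(g,h)\ge2$, replace $h$ by an offspring of $g$ and $h$ that is true at $y$. Such an offspring exists by fairness. Each replacement multiplies $d(g,h)$ by at most $1-\alpha$. At the end, $h$ is the indicator of $Z\cup\{y\}$.

Starting from the constant 0, we can thus reach the indicator of any $k$-subset of $Y$ with at most $T$ crossovers. We store only $g$, $h$ and the constant 1. There are $\binom\tau k\ge(\tau/k)^k$ such indicators, so one of these programs has the stated size. □

For constant $\alpha$ and $(\ln\tau)/\alpha\le T\le\sqrt\tau$, part (b) gives $\Omega(T)$ bits. From the same founders, necklace crossover needs $O(Tn)$ bits.

### 4.3 The Complete Truth Table

For $Y=X$, necklace crossover still gives linear growth, but it takes exponential time. We show that this cost is inherent under a standard complexity assumption.

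We use Drucker's theorem [6], in the form given by Dell [4, Theorem 1]. Suppose that a randomised polynomial-time algorithm maps $t$ instances of SAT of length $m$ to one instance of some language $L'$. Suppose that the output has length at most $t^{1-\epsilon}\mathrm{poly}(m)$ for a constant $\epsilon>0$. Suppose further that it is never in $L'$ if no instance is satisfiable, and is in $L'$ with probability at least $3/4$ if exactly one is. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.

**THEOREM 7.** *Consider an exact, randomised polynomial-time crossover on single-output Boolean circuits, with $Y=X$. Suppose that, for a constant $0<\alpha\le1/2$, parents at distance $d\ge2^{n/2}$ have an offspring at distance at least $\alpha d$ from both with probability at least $1-1/n$. Suppose also that, for a constant $1\le c<2$, every generation-$T$ descendant of founders of size at most $s$ has size at most $c^T\mathrm{poly}(n,s)$. Then $\mathsf{coNP}\subseteq\mathsf{NP/poly}$.*

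PROOF. Given $t$ formulas of length $m$, put $T=\lceil\log t\rceil$ and add copies of the constant 0 to obtain $2^T$ founders. View them as circuits on $n=\lceil2m+2T\log(1/\alpha)\rceil+4T$ variables, and cross them along a complete binary tree. Let $L'$ be the set of circuits that are not identically zero.

If no formula is satisfiable, exactness makes the root identically zero.

If exactly one is satisfiable, it is true on at least $2^{n-m}$ inputs. At each level, its descendant is crossed with a circuit that is identically zero. Since $2^{n-m}\alpha^T\ge2^{n/2}$, each level keeps at least a fraction $\alpha$ of the true inputs with probability at least $1-1/n$, provided that the earlier levels did. So the root is in $L'$ with probability at least $1-T/n\ge3/4$.

The root has size at most $c^T\mathrm{poly}(m,T)\le t^{1-\epsilon}\mathrm{poly}(m)$ for some $\epsilon>0$. The whole computation takes polynomial time, so Drucker's theorem applies. □

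## 5. SUMMARY AND FUTURE WORK

Program growth in GSGP is a consequence of the geometry itself. When outputs have many more than $\log\tau$ bits, every program space that contains the constants and is a cone for all its targets contains programs almost as large as their tables. No operator or simplifier can guarantee a substantially smaller size. Lowering the resolution does allow smaller programs, and riffle crossover is nearly optimal in the range covered by Theorem 2. For a single output bit, fixed blocks are optimal among fair crossovers.

The rate of growth can be controlled. Reliable black-box crossovers grow exponentially on the populations of Theorem 4. Knowledge of the training inputs reduces the growth to linear, without giving up exactness.

Three questions remain open. First, Theorem 1 is a worst case over lines of descent, and its proof may use exponentially many crossovers. We do not know whether polynomially many suffice against an unfair operator. Second, for a single output bit, unfair operators and $N$ arbitrary founders, we do not know whether the bound of Proposition 1 can be lowered to a polynomial in $\log N$ and $\log\tau$. Third, our results concern size, and the optimisation time and generalisation of GSGP with necklace or riffle crossover have yet to be analysed.

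## 6. REFERENCES

[1] N. Alon and D. B. West. The Borsuk–Ulam theorem and bisection of necklaces. *Proceedings of the AMS*, 98(4):623–628, 1986.

[2] Z. Chase, B. Chornomaz, S. Hanneke, S. Moran, and A. Yehudayoff. Dual VC dimension obstructs sample compression by embeddings. 2024, arXiv:2405.17120.

[3] D. Corus and P. S. Oliveto. On the generalisation performance of geometric semantic genetic programming for Boolean functions: Learning block mutations. *ACM Transactions on Evolutionary Learning and Optimization*, 4(4), 2024.

[4] H. Dell. AND-compression of NP-complete problems: Streamlined proof and minor observations. 2014, arXiv:1405.4472.

[5] B. Doerr, T. Kötzing, J. A. G. Lagodzinski, and J. Lengler. Bounding bloat in genetic programming. 2018, arXiv:1806.02112.

[6] A. Drucker. New limits to classical and quantum instance compression. *SIAM Journal on Computing*, 44(5):1443–1479, 2015.

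[7] R. A. Fisher. A fuller theory of "junctions" in inbreeding. *Heredity*, 8:187–197, 1954.

[8] C. H. Goldberg and D. B. West. Bisection of circle colorings. *SIAM Journal on Algebraic and Discrete Methods*, 6(1):93–106, 1985.

[9] K. Knauer and N. Nisse. Computing metric hulls in graphs. *Discrete Mathematics and Theoretical Computer Science*, 21(1), 2019.

[10] J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104(1):155–173, 1983.

[11] J. F. B. S. Martins, L. O. V. B. Oliveira, L. F. Miranda, F. Casadei, and G. L. Pappa. Solving the exponential growth of symbolic regression trees in geometric semantic genetic programming. In *Proc. of GECCO*, 2018.

[12] A. Moraglio, K. Krawiec, and C. G. Johnson. Geometric semantic genetic programming. In *Proc. of PPSN XII*, pages 21–31, 2012.

[13] A. Moraglio, A. Mambrini, and L. Manzoni. Runtime analysis of mutation-based geometric semantic genetic programming on Boolean functions. In *Proc. of FOGA*, 2013.

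[14] D. Naddef. The Hirsch conjecture is true for (0,1)-polytopes. *Mathematical Programming*, 45:109–110, 1989.

[15] Q. U. Nguyen, T. A. Pham, X. H. Nguyen, and J. McDermott. Subtree semantic geometric crossover for genetic programming. *Genetic Programming and Evolvable Machines*, 17(1):25–53, 2016.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[17] J. H. Rubinstein and B. I. P. Rubinstein. Unlabelled sample compression schemes for intersection-closed classes and extremal classes. In *Proc. of NeurIPS*, 2022.

[18] L. Vanneschi. SLIM_GSGP: The non-bloating geometric semantic genetic programming. In *Proc. of EuroGP*, 2024.

[19] L. Vanneschi, M. Castelli, L. Manzoni, and S. Silva. A new implementation of geometric semantic GP and its application to problems in pharmacokinetics. In *Proc. of EuroGP*, 2013.
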